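# SEMIPARAMETRIC QUANTILE REGRESSION WITH A PIECEWISE MONOTONE LINK AND WITHOUT THE LINEARITY CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper studies estimation of the index vector when one conditional quantile of the response has a single-index form. Zhu, Huang and Li (2012) showed that the slope of a linear quantile regression is a multiple of this vector. Their theorem needs the linearity condition, restricts the whole conditional distribution, and allows the multiple to be zero. We avoid all three limitations with a sequence of quantile regressions, each of which is a linear program. We assume that the link is twice differentiable, is not constant, and crosses each level at most $k$ times. The $p$ covariates are bounded or truncated and have an unknown density of bounded variation. The conditional error density is Lipschitz and positive at the quantile. Let $B\ge\max(p,k)$ be a sufficiently large bound on the constants in these assumptions. Once $n\ge B^{Ak}$, where $A$ is a large absolute constant, our estimator has the root-$n$ expansion of the nonconvex profile estimator. For fixed $k$, the sample size and computation required are thus polynomial in $p$ whenever $B$ is, which admits all well-conditioned log-concave covariate laws and their mixtures. Under local regularity conditions the fitted quantile function has the oracle property. For statistical query algorithms, an exponent of order $k$ cannot be avoided.

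*Key words and phrases:* Boosting, dimension reduction, heteroscedasticity, linear programming, linearity condition, quantile regression, single-index model.

## 1. Introduction

The regression quantiles of Koenker and Bassett (1978) owe much of their popularity to the fact that they solve a linear program. A single-index structure gives a more flexible description of a conditional quantile, but its natural fitting criterion is not convex. With many covariates, it is then unclear whether the index can be found at a reasonable cost.

Let $Y$ be the response and $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$ the covariate vector, with $p\ge2$. Zhu, Huang and Li (2012) considered the model
$$Y=G_0(\mathbf x^{\mathrm T}\boldsymbol\beta_0)+\sigma(\mathbf x^{\mathrm T}\boldsymbol\beta_0)e,\tag{1.1}$$
where $e$ is independent of $\mathbf x$. They assumed the linearity condition, namely that $E(\mathbf x\mid\mathbf x^{\mathrm T}\boldsymbol\beta_0)$ is linear in $\mathbf x^{\mathrm T}\boldsymbol\beta_0$. In the spirit of Li and Duan (1989), their Theorem 1 shows that the population slope of the linear quantile regression is $\kappa\boldsymbol\beta_0$ for some $\kappa$. Their root-$n$ estimator and its oracle property rest on this theorem. However, the linearity condition is necessary for that estimator (Section 2.1), and $\kappa$ can vanish when the condition holds (Section 3.2).

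In this paper we fix $\tau\in(0,1)$ and use the weaker model
$$Y=G(\mathbf x^{\mathrm T}\boldsymbol\beta_0)+\varepsilon,\qquad P(\varepsilon\le0\mid\mathbf x)=\tau,\qquad\|\boldsymbol\beta_0\|=1.\tag{1.2}$$
The link $G$ is unknown, and the law of $\varepsilon$ may depend on all the covariates. Model (1.1) is a special case. We estimate $\boldsymbol\beta_0$ up to its sign.

Several estimators dispense with the linearity condition. Those of Chaudhuri, Doksum and Samarov (1997), Hristache, Juditsky and Spokoiny (2001), Newey and Ruud (2005), Kong and Xia (2012), and Saidi and Kuchibhotla (2026) begin by smoothing in $p$ dimensions, and their theory keeps $p$ fixed. Wu, Yu and Yu (2010), Ma and He (2016), and Zhang, Lian and Yu (2020) work with nonconvex criteria.

Guarantees polynomial in $p$ come mainly from the learning literature, where they are obtained by restricting either the link or the covariates. Kalai (2004), Kalai and Sastry (2009), and Kakade et al. (2011) allow general covariates in mean regression but need a monotone link. Non-monotone links have been treated for Gaussian covariates (Dudeja and Hsu (2018); Damian et al. (2024)), for spherical or nearly Gaussian covariates (Zweig, Pillaud-Vivien and Bruna (2023); Joshi et al. (2025)), and for a known covariate density (Yang, Balasubramanian and Liu (2017)). Wu and Maggioni (2026) study non-monotone links in a regression model whose index is a projection on a manifold.

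We say that $G$ has *crossing number at most $k$* if, for every $y$, the function $G-y$ changes sign at most $k$ times on the range of the index. A link with $k$ monotone pieces has this property. The main results are as follows.

(a) For bounded covariates, a smooth link with crossing number at most $k$, and a regular error density, any incorrect step function fit can be improved by quantile regressions of degree $k$ on its level sets. The improvement has an explicit lower bound.

(b) Suppose also that the covariate density has bounded variation and that the link is not constant. Then linear programs and one eigenvector computation give a root-$n$ consistent, asymptotically normal estimator of $\boldsymbol\beta_0$. The guarantee holds for $n\ge B^{Ak}$, where $B$ bounds $p$, $k$ and the regularity constants, and $A$ is an absolute constant.

To our knowledge, (b) is the first guarantee polynomial in $p$ for recovering the index over a nonparametric class of non-monotone links when the covariate density is unknown and has no symmetry or shape restriction. It appears to be new even for U-shaped links, log-concave covariates and independent normal errors. Its limiting covariance is the known one of the profile estimator (Ma and He (2016)).

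Section 2 describes the procedure and states its properties. Section 3 gives examples and a lower bound, and Section 4 discusses limitations. The conditions and proofs are collected in the Appendix.

## 2. A New Estimation Procedure

Write $Z=\mathbf x^{\mathrm T}\boldsymbol\beta_0$, $g(\mathbf x)=G(Z)$, $\psi(s)=\tau-\mathbf 1(s<0)$ and $\rho_\tau(s)=s\psi(s)$. We use $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_2$ for the $L^2$ norm under the law of $\mathbf x$. The excess risk of a function $u$ is
$$\mathcal R(u)=E[\rho_\tau\{Y-u(\mathbf x)\}-\rho_\tau(\varepsilon)].$$
Conditions (i)–(iii) of Appendix A.1 concern the covariates, the link and the error, in that order. They involve the crossing number $k$ and one constant $B$.

### 2.1. Estimation of $\boldsymbol\beta_0$

We first explain why one linear regression is not enough. Let $\mathbf x$ be bounded with nonsingular covariance, and let $Y=Z+t\phi(Z)+e$, where $e$ is standard normal and $\phi$ is smooth with compact support. By the implicit function theorem, the derivative at $t=0$ of the linear quantile regression slope is $\mathrm{Var}(\mathbf x)^{-1}\mathrm{Cov}\{\mathbf x,\phi(Z)\}$. If the slope is proportional to $\boldsymbol\beta_0$ for all $\phi$ and all small $t$, then $E(\mathbf x\mid Z)-E(\mathbf x)$ is parallel to $\mathrm{Var}(\mathbf x)\boldsymbol\beta_0$. Taking the inner product with $\boldsymbol\beta_0$ shows that it is linear in $Z$.

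We therefore regress repeatedly, each time within the level sets of the current fit. For $M\ge B$, let $\mathcal P_k$ be the set of polynomials in $\mathbf x/M$ of degree at most $k$ whose absolute coefficients sum to at most one. For a function $u$ with finitely many values, put
$$\mathcal F(u)=\{\mathbf x\mapsto u(\mathbf x)+P_{u(\mathbf x)}(\mathbf x):\ P_y\in\mathcal P_k\text{ for each value }y\text{ of }u\}.$$
Minimizing an empirical check loss over $\mathcal F(u)$ is a linear program.

**Theorem 1.** *Suppose that $\|\mathbf x\|\le B$ and that conditions* (ii) *and* (iii) *hold. Let $M\ge\max(B,p,16)$. Then every measurable $u$ with finitely many values in $[-M,M]$ satisfies*
$$\min_{w\in\mathcal F(u)}\mathcal R(w)\le\mathcal R(u)-M^{-17k}\|u-g\|_2^{2k+2}.\tag{2.1}$$

The iteration thus cannot stall away from $g$, whatever the law of the bounded covariates. Boosting on level sets is due to Kalai (2004), who used it for monotone links, and was developed for squared error by Globus-Harris et al. (2023). Jung et al. (2023) use the check loss as a potential in a related calibration scheme. Theorem 1 shows that polynomials of degree $k$ are adequate weak learners for every link with crossing number $k$. Its proof adapts the classical argument that a nonzero function orthogonal to these polynomials must change sign more than $k$ times.

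Now let $(\mathbf x_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf x,Y)$. Let the integer $a$ be a sufficiently large absolute constant, let $A=1000a$, and set
$$M=\lfloor n^{1/(Ak)}\rfloor,\quad\eta=M^{-a},\quad\gamma=\eta^{50k},\quad\delta_l=\max(\eta^{l+2},\eta^{-1}n^{-1/2}).\tag{2.2}$$
Let $L$ be the smallest $l$ with $\delta_l=\eta^{-1}n^{-1/2}$. Write $[s]_M$ for $s$ clipped to $[-M,M]$.

Each regression, sample average and table of frequencies below uses its own block of observations. The blocks have size $\gamma^{-8}$ in Step 1 and $\lceil n/M^3\rceil$ afterwards. The exception is the last regression, which uses the set $I$ of all remaining observations. Ties are broken by any measurable rule.

**Step 1 (regression on level sets).** Start from $u_0=0$. Given $u_t$, let $\widehat w$ minimize the empirical check loss over $\mathcal F(u_t)$, and let $u_{t+1}$ be $[\widehat w]_M$ rounded to the nearest multiple of $\gamma$. After $M/\gamma$ rounds, call the result $\widehat u$. It is defined on all of $\mathbb R^p$.

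**Step 2 (an initial direction).** With $\mathbf e_j$ the $j$th coordinate vector, define $\mathbf d(\mathbf x)\in\mathbb R^p$ by
$$d_j(\mathbf x)=\big[\eta^{-6}\{\widehat u(\mathbf x+\eta^6\mathbf e_j)-\widehat u(\mathbf x)\}\big]_M .$$
Let $\mathbf b_0$ be a leading unit eigenvector of the sample average of $\mathbf d\mathbf d^{\mathrm T}$, and put $D(\mathbf x)=\mathbf b_0^{\mathrm T}\mathbf d(\mathbf x)$.

**Step 3 (refinement).** For $l=0,\ldots,L$, let $T=\mathbf x^{\mathrm T}\mathbf b_l$, and divide the real line into bins of width $h_l=\max(\delta_l,n^{-0.3})$. Retain the bins in which $T$ has relative frequency at least $2\eta h_l$. Using the observations of a new block that fall in retained bins, minimize
$$\sum_i\rho_\tau\{Y_i-\phi(T_i)-D(\mathbf x_i)\mathbf x_i^{\mathrm T}\boldsymbol\theta\}\tag{2.3}$$
over $\boldsymbol\theta\perp\mathbf b_l$ and over functions $\phi$ that are affine on each bin. Set $\mathbf b_{l+1}=(\mathbf b_l+\widehat{\boldsymbol\theta})/\|\mathbf b_l+\widehat{\boldsymbol\theta}\|$. The estimator is $\widehat{\boldsymbol\beta}=\mathbf b_{L+1}$.

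Step 2 is the outer product of gradients (Xia et al. (2002)), in the finite difference form of Trivedi et al. (2014). Step 3 is a Gauss–Newton iteration related to those of Wu, Yu and Yu (2010) and Kong and Xia (2012).

The procedure needs an upper bound $k$ but no starting value. It consists of at most $n$ linear programs with $O(n)$ variables and constraints, one $p\times p$ eigenvector computation, and polynomially many elementary operations. This is the sense in which its cost is polynomial.

Let $f_0=f_0(\mathbf x)$ be the conditional density of $\varepsilon$ at zero, and define
$$\mathbf V=G'(Z)\Big\{\mathbf x-\frac{E(f_0\mathbf x\mid Z)}{E(f_0\mid Z)}\Big\},\qquad\mathbf J=E(f_0\mathbf V\mathbf V^{\mathrm T}),\qquad\boldsymbol\Sigma=\tau(1-\tau)\mathbf J^+E(\mathbf V\mathbf V^{\mathrm T})\mathbf J^+,$$
where $\mathbf J^+$ is the Moore–Penrose inverse.

**Theorem 2.** *There are absolute constants $a$ and $B_0$ with the following property. Suppose that conditions* (i)–(iii) *hold with an integer $B\ge\max(p,k,B_0)$, and that $n\ge B^{Ak}$. Then $\mathbf J$ has rank $p-1$, and $|I|\ge(1-1/M)n$. For a random sign $\varsigma$, with probability at least $1-1/M$,*
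$$\Big\|\varsigma\widehat{\boldsymbol\beta}-\boldsymbol\beta_0-\frac1{|I|}\sum_{i\in I}\mathbf J^+\mathbf V_i\,\psi(\varepsilon_i)\Big\|\le\frac1{M\sqrt n}.\tag{2.4}$$
*In particular, consider any sequence of such models with $k$ fixed and $n\to\infty$. For unit vectors $\mathbf v$ with $\mathbf v^{\mathrm T}\boldsymbol\Sigma\mathbf v$ bounded away from zero,*
$$(n/\mathbf v^{\mathrm T}\boldsymbol\Sigma\mathbf v)^{1/2}\,\mathbf v^{\mathrm T}(\varsigma\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)$$
*is asymptotically standard normal. If $\|\boldsymbol\Sigma\|$ is bounded, then $\|\varsigma\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_p\{(p/n)^{1/2}\}$.*

Both $p$ and $B$ may grow with $n$. The bounds $B$ and $k$ determine how large $n$ must be, but they do not enter the leading term of (2.4). The requirement $\kappa\ne0$ is replaced by a lower bound on $E\{G'(Z)^2\}$, so symmetric links are covered.

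### 2.2. Estimation of the conditional quantile function

Let $\|\mathbf x_0\|\le B$ and $z=\mathbf x_0^{\mathrm T}\boldsymbol\beta_0$. Following Zhu, Huang and Li (2012), we estimate $G(z)$ by local linear quantile regression on the fitted index, using the whole sample. Thus $\widehat G$ is the value of $c_0$ at a minimizer of
$$\sum_{i=1}^n\rho_\tau\{Y_i-c_0-c_1(\mathbf x_i-\mathbf x_0)^{\mathrm T}\widehat{\boldsymbol\beta}\}\,K\{(\mathbf x_i-\mathbf x_0)^{\mathrm T}\widehat{\boldsymbol\beta}/h\}.$$
Let $\widetilde G$ be the oracle estimator, which uses $\boldsymbol\beta_0$ in place of $\widehat{\boldsymbol\beta}$. Write $f_Z$ for the density of $Z$, and put $\bar f(t)=E(f_0\mid Z=t)$, $\mu_2=\int t^2K(t)dt$ and $\nu_0=\int K^2(t)dt$.

**Theorem 3.** *Consider a sequence of models as in Theorem 2, with $k$ fixed and $n\to\infty$. If condition* (iv) *holds and $h\asymp n^{-1/5}$, then $\widehat G-\widetilde G=o_p\{(nh)^{-1/2}\}$. Moreover,*
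$$(nh/\Delta)^{1/2}\{\widehat G-G(z)-\mu_2G''(z)h^2/2\}$$
*is asymptotically standard normal, where $\Delta=\tau(1-\tau)\nu_0/\{f_Z(z)\bar f(z)^2\}$.*

The bias and variance are those of the univariate estimator of Fan, Hu and Truong (1994).

## 3. Examples and a Lower Bound

### 3.1. Covariate distributions

Besides boundedness, condition (i) asks only that the density $f_{\mathbf x}$ satisfy
$$\int|f_{\mathbf x}(\mathbf u+t\mathbf e_j)-f_{\mathbf x}(\mathbf u)|\,d\mathbf u\le B|t|\qquad(t\in\mathbb R,\ j=1,\ldots,p).\tag{3.1}$$
Equivalently, the total variation of $f_{\mathbf x}$ along lines parallel to any one axis integrates to at most $B$. The density may have jumps and many modes, and it need not be bounded below. The constant in (3.1) is at most polynomial in $p$ in the following cases, provided that $1/\sigma$ is.

*Perturbed laws.* Let $\mathbf x=\mathbf x'+\sigma\boldsymbol\xi$, where $\mathbf x'$ is arbitrary and $\boldsymbol\xi$ is an independent standard normal vector. Conditioning on $\mathbf x'$ gives (3.1) with constant $1/\sigma$.

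*Log-concave laws.* If $\mathbf x$ is log-concave with $\mathrm{Var}(\mathbf x)\succeq\sigma^2\mathbf I$, then (3.1) holds with constant $O(p/\sigma)$. By a linear change of variables and smoothing, it suffices to treat a smooth isotropic density $e^{-\Psi}$. Lovász and Vempala (2007, Theorem 5.14) show that $\Psi(\mathbf u)\le\min\Psi+Cp$ for $\|\mathbf u\|\le1/9$, with $C$ absolute. Convexity then gives $\|\nabla\Psi(\mathbf x)\|/9\le Cp+\mathbf x^{\mathrm T}\nabla\Psi(\mathbf x)$. The last term has mean $p$, so $\int\|\nabla f_{\mathbf x}\|=O(p)$.

*Mixtures.* Inequality (3.1) is preserved by mixing any number of laws that satisfy it.

If the covariates are unbounded, we keep only the observations in a cube $[-R,R]^p$ of probability at least one half. Selection on $\mathbf x$ leaves (1.2) unchanged. Restricting an integrable function of one variable to an interval does not increase its total variation, so the constant in (3.1) at most doubles, while $\|\mathbf x\|\le R\sqrt p$. The conditions and theorems then refer to the conditional law and the retained sample. For a centered log-concave law, $R$ can be taken polynomial in $p$ and $\|\mathrm{Var}(\mathbf x)\|$ by Chebyshev's inequality.

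### 3.2. Dependence on the crossing number

Let $\mathbf x$ be uniform on $[-1,1]^p$. For a set $S\subset\{1,\ldots,p\}$ of size $q\ge2$, consider
$$Y=\sin\Big(\pi\sum_{j\in S}X_j\Big)+e,\qquad e\sim N(0,1),\tag{3.2}$$
with $e$ independent of $\mathbf x$. The index vector is $\boldsymbol\beta_S=q^{-1/2}\sum_{j\in S}\mathbf e_j$. Model (1.1) holds, and so does the linearity condition, by exchangeability. Yet $Y$ is independent of each single $X_j$, so the linear quantile regression slope is zero at every level. In contrast, Theorem 2 applies with $k=2q+1$ and $B=O(p)$.

This example also shows that a cost of order $p^{ck}$ is to be expected. A *statistical query algorithm* (Kearns (1998)) adaptively chooses functions of $(\mathbf x,Y)$ with values in $[-1,1]$. For each one it receives the expectation, up to an arbitrary error of size at most $t$. The tolerance $t$ plays the role of $n^{-1/2}$.

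**Proposition 1.** *Suppose that an algorithm makes at most $N$ queries of tolerance $t$ in model* (3.2). *Suppose that, for every $S$ of size $q$ and all admissible answers, it returns a vector within $1/(2\sqrt q)$ of $\pm\boldsymbol\beta_S$ with probability at least one half. Then*
$$55\,N/t^2\ge\tfrac12\tbinom pq-1 .$$

The proof is the standard orthogonality argument of Blum et al. (1994). Damian et al. (2024) give lower bounds of this kind for Gaussian covariates.

## 4. Discussion

The linearity condition makes one linear program sufficient, provided that $\kappa\ne0$. Under conditions (i)–(iii), polynomially many linear programs suffice without either requirement, and only one conditional quantile needs to have the single-index form.

The result has limitations. Condition (i) excludes discrete covariates, and Theorem 1 of Zhu, Huang and Li (2012) needs neither a covariate density nor a bound on the crossing number, so the two sets of assumptions are not nested. The constant $A$ produced by our proof is very large. The tuning in (2.2) is meant to establish a polynomial bound and is not a practical recommendation, and we report no numerical work. Proposition 1 concerns only statistical query algorithms, and it matches the order of the exponent but not its constant. Finding the best constant remains open.

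## Appendix: Technical Conditions and Proofs

### A.1. Technical conditions

Model (1.2) is assumed throughout.

(i) We have $\|\mathbf x\|\le B$, and $\mathbf x$ has a density satisfying (3.1).

(ii) The link is twice differentiable on $\mathbb R$, with $|G|,|G'|,|G''|\le B$ and $E\{G'(Z)^2\}\ge1/B$. Let $\mathcal Z$ be the smallest interval containing the support of $Z$. For no $y$ are there $k+2$ increasing points of $\mathcal Z$ at which $G-y$ has strictly alternating signs.

(iii) Given $\mathbf x$, the error has a density $f(s\mid\mathbf x)\le B$ that is $B$-Lipschitz in $s$. The function $f_0(\mathbf x)=f(0\mid\mathbf x)$ is $B$-Lipschitz and at least $1/B$ on the support of $\mathbf x$.

(iv) The kernel $K$ is a symmetric Lipschitz density supported on $[-1,1]$. For index values within a fixed distance of $z$, the functions $G'$, $G''$, $f_Z$, $1/f_Z$ and $1/\bar f$ are bounded uniformly in $n$, and so are $f(\cdot\mid\mathbf x)$ and its Lipschitz constant. The functions $G''$, $f_Z$ and $\bar f$ are continuous at $z$, uniformly in $n$.

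A link satisfying the bounds in (ii) only on $\mathcal Z$ can be extended to $\mathbb R$ at the cost of a constant factor in $B$. Conditions (i)–(iii) become weaker as $B$ increases, so we use them with $M$ in place of $B$. Condition (iv) is needed only for Theorem 3.

### A.2. Proof of Theorem 1

Let $F(s\mid\mathbf x)$ be the conditional distribution function of $\varepsilon$. Then
$$\ell(s\mid\mathbf x):=E\{\rho_\tau(\varepsilon-s)-\rho_\tau(\varepsilon)\mid\mathbf x\}=\int_0^s\{F(t\mid\mathbf x)-\tau\}dt,$$
and $\mathcal R(u)=E\,\ell(u-g\mid\mathbf x)$. By (iii), $f(s\mid\mathbf x)\ge1/(2M)$ for $|s|\le1/(2M^2)$. Since $M\ge16$, it follows that
$$|F(s\mid\mathbf x)-\tau|\ge2M^{-5}|s|,\qquad M^{-5}s^2\le\ell(s\mid\mathbf x)\le Ms^2/2\qquad(|s|\le2M).\tag{A.1}$$

Fix a value $y$ of $u$. Take a longest sequence $t_0<\cdots<t_r$ in $\mathcal Z$ on which $G-y$ strictly alternates in sign, so that $r\le k$. Let $z_j$ be the supremum of the points of $[t_{j-1},t_j]$ at which $G-y$ has the same strict sign as at $t_{j-1}$. By continuity, $G(z_j)=y$. By maximality, $G-y$ does not change sign on any of the intervals into which $z_1,\ldots,z_r$ divide $\mathcal Z$. Hence, for a suitable choice of sign,
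$$P_y(\mathbf x)=\pm\prod_{j=1}^r\frac{\mathbf x^{\mathrm T}\boldsymbol\beta_0-z_j}{M^2}$$
satisfies $P_y(\mathbf x)\{g(\mathbf x)-y\}\ge0$ almost surely. The empty product equals one.

As a polynomial in $\mathbf x/M$, each factor has absolute coefficients summing to at most $(\sqrt p+1)/M\le1$. Thus $P_y\in\mathcal P_k$ and $|P_y(\mathbf x)|\le1$. Also, $|Z-z_j|\ge|g-y|/M$ and $|g-y|/M^3\le1$, so
$$|P_y(\mathbf x)|\ge M^{-3k}|g(\mathbf x)-y|^k .$$

Put $w(\mathbf x)=P_{u(\mathbf x)}(\mathbf x)$ and $c=E[w\{\tau-F(u-g\mid\mathbf x)\}]$. Where $g\ne u$, both factors have the sign of $g-u$. Where $g=u$, the second factor vanishes. By (A.1) and Jensen's inequality,
$$1\ge c\ge2M^{-5-3k}E|g-u|^{k+1}\ge2M^{-5-3k}\|g-u\|_2^{k+1}.$$
For $0\le\lambda\le1$ we have $u+\lambda w\in\mathcal F(u)$. Because $\ell''\le M$,
$$\mathcal R(u+\lambda w)\le\mathcal R(u)-\lambda c+M\lambda^2/2 .$$
The choice $\lambda=c/M$ lowers the risk by at least $c^2/(2M)\ge M^{-17k}\|g-u\|_2^{2k+2}$. This proves (2.1). ∎

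### A.3. Proof of Theorem 2

We write $s\lesssim t$ if $s\le M^Ct$ for an absolute constant $C$ that does not depend on $a$. Only finitely many such constants occur. We fix $a\ge20$ so that $M^C\le\eta^{-1/4}$ for all of them, and then take $B_0$ large. From $M^{Ak}\le n\le M^{2Ak}$ and $p,k\le M$ we obtain
$$n^{-0.001}\le\eta,\qquad\log n\le M^2,\qquad L\le1000M.\tag{A.2}$$
Step 1 uses $M\gamma^{-9}\le\sqrt n$ observations, and there are $2L+2$ further blocks before $I$. Hence $|I|\ge(1-1/M)n$.

We call an event *likely* if, given the earlier blocks, it has probability at least $1-M^{-4}$. The proof uses fewer than $M^3$ likely events, so they all hold with probability at least $1-1/M$. We write $\mathbb P_m$ for the average over the current block, of size $m$. Expectations of functions of $(\mathbf x,Y)$ refer to a new observation, with fitted quantities held fixed.

Two standard inequalities are needed. First, let $\mathcal F$ be a linear space of dimension at most $N$, and let $w_0$ be a fixed function. Symmetrization, the contraction principle (Ledoux and Talagrand (1991, Theorem 4.12)), and expansion in an orthonormal basis give
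$$E\sup_{w\in\mathcal F,\,\|w\|_2\le r}\big|(\mathbb P_m-E)\{\rho_\tau(Y-w_0-w)-\rho_\tau(Y-w_0)\}\big|\le4r\sqrt{N/m}.\tag{A.3}$$
Second, let a class $\mathcal H$ be bounded by one and have second moments at most $\sigma^2$. Suppose that its $L^2$ covering numbers at radius $\epsilon$ are at most $(C/\epsilon)^{CN}$ under every probability measure. Then, by Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1),
$$E\sup_{\xi\in\mathcal H}|(\mathbb P_m-E)\xi|\le C'\Big(\sigma\sqrt{\frac{N\log m}m}+\frac{N\log m}m\Big).\tag{A.4}$$

The first lemma turns (3.1) into a nondegeneracy property.

**Lemma 1.** *For every unit vector $\mathbf b$, the variable $T=\mathbf x^{\mathrm T}\mathbf b$ has a density bounded by $M^2$. If $|c|\le M$ and $E\{c(T)^2\}\ge1/(2M)$, then for all measurable $\phi$ and all $\boldsymbol\theta\perp\mathbf b$,*
$$\|\phi(T)+c(T)\mathbf x^{\mathrm T}\boldsymbol\theta\|_2\ge M^{-7}\|\boldsymbol\theta\|.$$

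*Proof.* Let $\mathbf v$ be a unit vector. Shifting one coordinate at a time in (3.1) gives
$$\int|f_{\mathbf x}(\mathbf u+s\mathbf v)-f_{\mathbf x}(\mathbf u)|\,d\mathbf u\le M^2|s|.\tag{A.5}$$
Let $\zeta(\mathbf x)$ be invariant under shifts along $\mathbf v$, and put $\Phi(\mathbf x)=[\mathbf x^{\mathrm T}\mathbf v-\zeta(\mathbf x)]_r$. For $s>0$, the difference $\Phi(\mathbf x+s\mathbf v)-\Phi(\mathbf x)$ is nonnegative, and by (A.5) its mean is at most $rM^2s$. Dividing by $s$ and applying Fatou's lemma as $s\downarrow0$ yields
$$P\{|\mathbf x^{\mathrm T}\mathbf v-\zeta(\mathbf x)|<r\}\le M^2r .$$
Constant $\zeta$ gives the first claim.

For the second, we may assume that $\boldsymbol\theta=\mathbf v$ is a unit vector. Take $r=M^{-6}$, and let $\zeta=-\phi(T)/c(T)$ where $c(T)\ne0$ and $\zeta=0$ elsewhere. The squared norm is then at least $r^2\{1/(2M)-M^4r\}\ge M^{-14}$. ∎

Since $\mathbf V^{\mathrm T}\boldsymbol\beta_0=0$, we have $\mathbf J\boldsymbol\beta_0=0$. Lemma 1 with $\mathbf b=\boldsymbol\beta_0$ and $c=G'$ shows that the other eigenvalues of $\mathbf J$ are at least $M^{-15}$.

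The second lemma is a Bahadur representation of a familiar type; compare He and Shao (2000) and Belloni et al. (2019).

**Lemma 2.** *Let $\chi(\mathbf x)$ be an indicator. Let $\mathcal F$ be a linear space of dimension at most $N$ whose members vanish where $\chi=0$ and satisfy $\|w\|_\infty\le H\|w\|_2$. Suppose that $w_0\in\mathcal F$ satisfies $|w_0-\chi g|\le1$ and $\|w_0-\chi g\|_2\le\alpha$. Put $r=M^{10}(\alpha+\sqrt{N/m})$, where $m\le n$, and suppose that $Hr\le1$. Let $\mathbf U$ be a vector of $p$ members of $\mathcal F$ with $\|\mathbf U\|\le\bar U$. Then, on two likely events, every minimizer $\widehat w$ of $\mathbb P_m\rho_\tau(Y-w)$ over $\mathcal F$ satisfies*
$$\big\|E\{f_0\mathbf U(\widehat w-g)\}-\mathbb P_m\{\mathbf U\psi(\varepsilon)\}\big\|\lesssim\bar U\big(r^2+\sqrt{Nr/m}\big).$$

*Proof.* If $w\in\mathcal F$ and $\|w-w_0\|_2=r$, then $|w-\chi g|\le2$. By (A.1),
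$$E\{\rho_\tau(Y-w)-\rho_\tau(Y-w_0)\}\ge M^{-5}(r-\alpha)^2-M\alpha^2/2\ge M^{-5}r^2/2 .$$
By (A.3) and Markov's inequality, it is likely that the empirical version differs from this expectation by at most $4M^4r\sqrt{N/m}\le4M^{-6}r^2$ for all such $w$. Convexity then forces $\|\widehat w-w_0\|_2<r$, so $\|\widehat w-\chi g\|_2\le2r$.

The responses have conditional densities. Almost surely, therefore, at most $N$ observations with $\chi=1$ have zero residual. The subgradient condition gives
$$\|\mathbb P_m\{\mathbf U\psi(Y-\widehat w)\}\|\le\bar UN/m\le\bar Ur^2.$$

Next, $\psi(\varepsilon)-\psi(Y-w)=\mathbf 1(Y<w)-\mathbf 1(Y<g)$. Given $\mathbf x$, this difference has second moment at most $M|w-g|$, and its mean is within $M(w-g)^2$ of $f_0(w-g)$. The sets $\{Y<w(\mathbf x)\}$, $w\in\mathcal F$, form a Vapnik–Chervonenkis class of dimension $O(N)$.

Apply (A.4) to each coordinate of $\mathbf U\{\psi(\varepsilon)-\psi(Y-w)\}/\bar U$, over those $w$ with $\|w-\chi g\|_2\le2r$, taking $\sigma^2=2Mr$. By (A.2) and Markov's inequality, it is likely that all the deviations are $\lesssim\sqrt{Nr/m}+r^2$. Setting $w=\widehat w$ and combining these bounds proves the lemma. ∎

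**Analysis of Step 1.** For $w\in\mathcal F(u_t)$, the differences $w-u_t$ are bounded by one. They lie in a space of dimension at most $(2M/\gamma+1)(p+1)^k\le\gamma^{-2}$. By (A.3), the empirical risk differences are uniformly within $\gamma/2$ of their means, except with probability $8\gamma^2$. It is therefore likely that this holds in all $M/\gamma$ rounds.

Clipping does not increase $\mathcal R$, because $|g|\le M$. Rounding increases it by at most $\gamma$. By Theorem 1,
$$\mathcal R(u_{t+1})\le\mathcal R(u_t)+2\gamma-M^{-17k}\|u_t-g\|_2^{2k+2}.$$
If $\|u_t-g\|_2\ge\eta^{12}$, the subtracted term is at least $M^{-17k}\eta^{48k}\ge3\gamma$. Otherwise (A.1) gives $\mathcal R(u_{t+1})\le M\eta^{24}$. In either case,
$$\mathcal R(u_{t+1})\le\max\{\mathcal R(u_t)-\gamma,\ M\eta^{24}\}.$$
Since $\mathcal R(u_0)\le M$, we conclude that $\mathcal R(\widehat u)\le M\eta^{24}$. By (A.1), $\|\widehat u-g\|_2\le M^3\eta^{12}$.

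**Analysis of Step 2.** Put $t=\eta^6$ and $\Gamma=|\widehat u-g|$. Taylor's theorem and the clipping give
$$|d_j(\mathbf x)-G'(Z)\beta_{0j}|\le\min\{2M,\Gamma(\mathbf x+t\mathbf e_j)/t\}+\Gamma(\mathbf x)/t+Mt .$$
By (3.1), the first term on the right has mean at most $E(\Gamma)/t+2M^2t$. The left side is at most $2M$, so $E\|\mathbf d-G'(Z)\boldsymbol\beta_0\|^2\lesssim\eta^6$. By Chebyshev's inequality, it is likely that
$$\big\|\mathbb P_m(\mathbf d\mathbf d^{\mathrm T})-E\{G'(Z)^2\}\boldsymbol\beta_0\boldsymbol\beta_0^{\mathrm T}\big\|\lesssim\eta^3 .$$
The rank one matrix has spectral gap at least $1/M$. Hence $\|\mathbf b_0-\varsigma\boldsymbol\beta_0\|\lesssim\eta^3$ for some sign $\varsigma$.

Replacing $(\boldsymbol\beta_0,G)$ by $(-\boldsymbol\beta_0,G(-\,\cdot))$ changes $\mathbf V$ to $-\mathbf V$ and preserves the conditions. We may therefore take $\varsigma=1$, and then
$$\|\mathbf b_0-\boldsymbol\beta_0\|\le\eta^2=\delta_0,\qquad\|D-G'(Z)\|_2\le\eta^2,\qquad|D|\le M^2.\tag{A.6}$$

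**One round of Step 3.** Suppose that $\|\mathbf b_l-\boldsymbol\beta_0\|\le\delta_l$, and drop the subscript $l$. Note that $\eta^{-1}n^{-1/2}\le\delta\le h\le\eta^2$.

The squared errors of the bin frequencies have total expectation at most $1/m$. It is thus likely that every error is at most $\eta h$. Each retained bin then has probability at least $\eta h$, and the discarded bins have total probability $\lesssim\eta$.

Let $\chi$ indicate that $T$ lies in a retained bin. Let $\mathcal V$ consist of the functions $\phi(T)$ that are affine on each retained bin and zero elsewhere. Let $\Pi$ be the orthogonal projection on $\mathcal V$ for the inner product $E(f_0ww')$. It acts on vectors coordinatewise.

Given that $T$ lies in a particular retained bin, $T/h$ has density at most $M^2/\eta$, and hence variance at least $\eta^2/(12M^4)$. The supremum of an affine function on that bin is therefore $\lesssim\eta^{-1}$ times its conditional root mean square. Since $\Pi$ acts bin by bin and $1/M\le f_0\le M$,
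$$\sup|\phi|\lesssim\eta^{-3/2}h^{-1/2}\|\phi(T)\|_2\quad\text{on }\mathcal V,\qquad\sup|\Pi w|\lesssim\eta^{-1}\|w\|_\infty .\tag{A.7}$$

Put $\mathbf W=\chi D(\mathbf x)(\mathbf I-\mathbf b\mathbf b^{\mathrm T})\mathbf x$. The regression (2.3) minimizes over
$$\mathcal F=\{\phi(T)+\mathbf W^{\mathrm T}\boldsymbol\theta:\ \phi(T)\in\mathcal V,\ \boldsymbol\theta\perp\mathbf b\},$$
which has dimension $N\lesssim1/h$. Thus $N/m\lesssim n^{-0.7}$.

The function $c(T)=\chi G'(T)$ satisfies the hypotheses of Lemma 1, and $\|\chi D-c(T)\|_2\lesssim\eta^2$ by (A.6). Consequently
$$\|\phi(T)+\mathbf W^{\mathrm T}\boldsymbol\theta\|_2\ge M^{-8}\|\boldsymbol\theta\|\qquad\text{on }\mathcal F.\tag{A.8}$$
Together with (A.7), this allows $H\lesssim\eta^{-3/2}h^{-1/2}$ in Lemma 2.

Let $\boldsymbol\theta_0=(\mathbf I-\mathbf b\mathbf b^{\mathrm T})\boldsymbol\beta_0$. Then $\|\boldsymbol\theta_0\|\le\delta$ and $\|\mathbf b+\boldsymbol\theta_0-\boldsymbol\beta_0\|=1-\mathbf b^{\mathrm T}\boldsymbol\beta_0\le\delta^2$. Let $G_h$ interpolate $G$ linearly between the bin endpoints, and set $w_0=\chi G_h(T)+\mathbf W^{\mathrm T}\boldsymbol\theta_0$. By Taylor's theorem,
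$$|w_0-\chi g|\lesssim h^2+\delta^2+\delta|D-G'(Z)| .$$
Hence $|w_0-\chi g|\le1$. Since $h^2\le\delta^2+n^{-0.6}\le2\eta^2\delta$, we may take $\alpha\lesssim\eta^2\delta$. It follows that
$$r\lesssim\eta^2\delta+n^{-0.35},\qquad Hr\lesssim(\eta\delta)^{1/2}+\eta^{-3/2}n^{-0.2}\le2\eta .$$
In particular $Hr\le1$.

Apply Lemma 2 with $\mathbf U=\mathbf W-\Pi\mathbf W$, for which $\|\mathbf U\|_2\lesssim1$ and $\bar U\lesssim\eta^{-1}$. By (A.2) and $\delta\ge\eta^{-1}n^{-1/2}$, the bound in that lemma is
$$\lesssim\eta^3\delta^2+\eta^{-1}n^{-0.7}+\delta^{1/2}n^{-0.35}+\eta^{-1}n^{-0.525}\lesssim\eta^2\delta .$$
We also have $\|E\{f_0\mathbf U(w_0-g)\}\|\lesssim\alpha$.

Put $\mathbf J_{\mathbf b}=E(f_0\mathbf U\mathbf U^{\mathrm T})$. Because $\mathbf U$ is orthogonal to $\mathcal V$,
$$E\{f_0\mathbf U(\widehat w-w_0)\}=\mathbf J_{\mathbf b}(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0).$$
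By (A.8), the null space of $\mathbf J_{\mathbf b}$ is spanned by $\mathbf b$, and $\|\mathbf J_{\mathbf b}^+\|\lesssim1$. Combining these facts,
$$\big\|\mathbf b+\widehat{\boldsymbol\theta}-\boldsymbol\beta_0-\mathbf J_{\mathbf b}^+\mathbb P_m\{\mathbf U\psi(\varepsilon)\}\big\|\lesssim\eta^2\delta.\tag{A.9}$$

The average in (A.9) has mean zero, so it is likely to be $\lesssim n^{-1/2}$. Normalization at most doubles the distance to a unit vector. Therefore
$$\|\mathbf b_{l+1}-\boldsymbol\beta_0\|\lesssim\eta^2\delta_l+n^{-1/2}\le2\eta\delta_{l+1},$$
which gives $\|\mathbf b_{l+1}-\boldsymbol\beta_0\|\le\delta_{l+1}$. The constants are the same in every round, so by induction (A.9) holds at $l=L$.

**The last round.** Now $\delta=\eta^{-1}n^{-1/2}$ and $h=n^{-0.3}$. The right side of (A.9) is $\eta n^{-1/2}$, and $\delta/h\le\eta^2$. It remains to compare $\mathbf U$ with $\mathbf V$.

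Put $\mathbf W_0=G'(Z)(\mathbf x-Z\boldsymbol\beta_0)$ and $\boldsymbol\mu(Z)=E(f_0\mathbf W_0\mid Z)/E(f_0\mid Z)$. Then $\mathbf V=\mathbf W_0-\boldsymbol\mu(Z)$, and
$$\mathbf U-\mathbf V=(1-\Pi)(\mathbf W-\mathbf W_0)-\Pi\mathbf V+(1-\Pi)\boldsymbol\mu(Z).\tag{A.10}$$
The first term has $L^2$ norm $\lesssim\eta^{1/2}$, by (A.6) and the bound on the discarded probability.

Suppose that $\phi$ is affine on each bin meeting $[-M,M]$ and zero elsewhere. Its total variation is $\lesssim h^{-1}\sup|\phi|$. Since $|T-Z|\le M\delta$ and $f_Z\le M^2$,
$$E|\phi(T)-\phi(Z)|\lesssim(\delta/h)\sup|\phi|\le\eta^2\sup|\phi|.\tag{A.11}$$
Write $\Pi\mathbf V=\boldsymbol\phi(T)$. Using $E(f_0\mathbf V\mid Z)=0$, (A.7) and (A.11), we bound the second term of (A.10) through
$$E(f_0\|\Pi\mathbf V\|^2)=E[f_0\mathbf V^{\mathrm T}\{\boldsymbol\phi(T)-\boldsymbol\phi(Z)\}]\lesssim\eta .$$

For the third term, let $\omega=\bar ff_Z$ and $\boldsymbol\nu=\boldsymbol\mu\omega$. These are the marginals along $\boldsymbol\beta_0$ of $f_0f_{\mathbf x}$ and $\mathbf W_0f_0f_{\mathbf x}$. The multipliers $f_0$ and $\mathbf W_0f_0$ extend to $\mathbb R^p$ with bounds and Lipschitz constants $\lesssim1$. By (A.5), a shift by $s$ therefore changes $\omega$ and $\boldsymbol\nu$ by $\lesssim|s|$ in $L^1(\mathbb R)$. So they differ from their bin averages $\bar\omega$ and $\bar{\boldsymbol\nu}$ by $\lesssim h$ in $L^1(\mathbb R)$.

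Put $\bar{\boldsymbol\mu}=\bar{\boldsymbol\nu}/\bar\omega$, with $0/0=0$. Both $\boldsymbol\mu$ and $\bar{\boldsymbol\mu}$ are bounded by $M^2$, and
$$(\boldsymbol\mu-\bar{\boldsymbol\mu})\omega=(\boldsymbol\nu-\bar{\boldsymbol\nu})-\bar{\boldsymbol\mu}(\omega-\bar\omega).$$
Hence $E\|\boldsymbol\mu(Z)-\bar{\boldsymbol\mu}(Z)\|\lesssim h$. By (A.11) and boundedness, $E\|\boldsymbol\mu(Z)-\chi\bar{\boldsymbol\mu}(T)\|^2\lesssim\eta$. The coordinates of $\chi\bar{\boldsymbol\mu}(T)$ belong to $\mathcal V$, so the third term also has $L^2$ norm $\lesssim\eta^{1/2}$.

We have shown that $\|\mathbf U-\mathbf V\|_2\lesssim\eta^{1/2}$. The identity $\mathbf J_{\mathbf b}^+=(\mathbf J_{\mathbf b}+\mathbf b\mathbf b^{\mathrm T})^{-1}-\mathbf b\mathbf b^{\mathrm T}$ and its analogue for $\mathbf J$ give $\|\mathbf J_{\mathbf b}^+-\mathbf J^+\|\lesssim\eta^{1/2}$. Since $E\{\psi(\varepsilon)\mid\mathbf x\}=0$, it is likely that
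$$\|\mathbb P_m\{(\mathbf J_{\mathbf b}^+\mathbf U-\mathbf J^+\mathbf V)\psi(\varepsilon)\}\|\lesssim\eta^{1/2}n^{-1/2}.$$

Let $\mathbf S=\mathbb P_m\{\mathbf J^+\mathbf V\psi(\varepsilon)\}$. By (A.9), $\mathbf b+\widehat{\boldsymbol\theta}$ differs from $\boldsymbol\beta_0+\mathbf S$ by $\lesssim\eta^{1/2}n^{-1/2}$. As $\mathbf S\perp\boldsymbol\beta_0$ and $\|\mathbf S\|\lesssim n^{-1/2}$, the same bound holds after normalization. It is at most $\eta^{1/4}n^{-1/2}\le M^{-1}n^{-1/2}$, which proves (2.4).

For fixed $k$ we have $M\to\infty$. The summands in (2.4) have covariance $\boldsymbol\Sigma$ and norm at most $2M^{17}=o(\sqrt n)$. The remaining assertions follow from Lindeberg's theorem and Chebyshev's inequality. ∎

### A.4. Proof of Theorem 3

In this proof, the constants in $O(\cdot)$ are those of condition (iv) and do not involve $M$. Since $K$ is symmetric, we may take $\varsigma=1$. Put $r=(nh)^{-1/2}$ and $U_{\mathbf b}=(\mathbf x-\mathbf x_0)^{\mathrm T}\mathbf b/h$. For $\boldsymbol\theta\in\mathbb R^2$, define
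$$\boldsymbol\xi_{\mathbf b,\boldsymbol\theta}=K(U_{\mathbf b})\binom1{U_{\mathbf b}}\Big[\mathbf 1\{Y<G(z)+G'(z)hU_{\mathbf b}+r(\theta_1+\theta_2U_{\mathbf b})\}-\tau\Big].$$
Write $c_0=G(z)+r\theta_1$ and $c_1=G'(z)+r\theta_2/h$. The local criterion with index $\mathbf b$, less its value at $\boldsymbol\theta=0$, is the convex function
$$\mathcal C_{\mathbf b}(\boldsymbol\theta)=nr\int_0^1\boldsymbol\theta^{\mathrm T}\mathbb P_n\boldsymbol\xi_{\mathbf b,s\boldsymbol\theta}\,ds .$$

By the proof of Theorem 2, $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|\le n^{-0.49}$ with probability tending to one. For $\mathbf b$ in this ball, $h|U_{\mathbf b}-U_{\boldsymbol\beta_0}|\le\epsilon:=n^{-0.48}$. Where either kernel weight is nonzero, the bracket has conditional mean $O(h^2)$ given $\mathbf x$, and changing $\boldsymbol\beta_0$ to $\mathbf b$ alters it with conditional probability $O(\epsilon)$. Thus, uniformly for bounded $\boldsymbol\theta$, the difference $\boldsymbol\xi_{\mathbf b,\boldsymbol\theta}-\boldsymbol\xi_{\boldsymbol\beta_0,\boldsymbol\theta}$ has mean $O(h\epsilon)$ and second moment $O(\epsilon)$.

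These differences are built from half-space indicators and from functions of bounded variation composed with affine maps. They therefore satisfy the covering condition of (A.4) with $N=O(p)$ (Nolan and Pollard (1987, Lemma 22)). As $p\le n^{0.001}$, for each fixed $\boldsymbol\theta$,
$$\mathcal C_{\widehat{\boldsymbol\beta}}(\boldsymbol\theta)-\mathcal C_{\boldsymbol\beta_0}(\boldsymbol\theta)=O_p\big\{\epsilon/r+(p\epsilon h^{-1}\log n)^{1/2}+pr\log n\big\}=o_p(1).$$

Put $c_z=f_Z(z)\bar f(z)$. Taylor expansion gives, uniformly for bounded $\boldsymbol\theta$,
$$nr\,E\boldsymbol\xi_{\boldsymbol\beta_0,\boldsymbol\theta}=c_z\binom{\theta_1-\mu_2G''(z)h^2/(2r)}{\mu_2\theta_2}+o(1).$$
The variance of $nr\,\mathbb P_n(\boldsymbol\xi_{\boldsymbol\beta_0,\boldsymbol\theta}-\boldsymbol\xi_{\boldsymbol\beta_0,0})$ is $O(r)$. Hence both criteria equal
$$\boldsymbol\theta^{\mathrm T}\mathbf S_n+c_z(\theta_1^2+\mu_2\theta_2^2)/2+o_p(1),\qquad\mathbf S_n=nr\,\mathbb P_n\boldsymbol\xi_{\boldsymbol\beta_0,0}=O_p(1).$$

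If a convex function has such a pointwise approximation by a positive definite quadratic, its minimizers are within $o_p(1)$ of the minimizer of the quadratic (Hjort and Pollard (1993)). Applying this along subsequences on which $c_z$ converges, both $\widehat G$ and $\widetilde G$ equal $G(z)-rS_{n1}/c_z+o_p(r)$. The mean of $S_{n1}$ is displayed above, and its variance is $\tau(1-\tau)\nu_0f_Z(z)+o(1)$. Its independent summands are $O(r)$, so Lindeberg's theorem completes the proof. ∎

### A.5. Proof of Proposition 1

Let $U_S=\sum_{j\in S}X_j$ modulo 2. These variables are uniform. They are pairwise independent, since $S\setminus S'$ is nonempty for distinct sets of equal size. In particular, the marginal law of $Y$ does not depend on $S$.

Let $P_0$ be the product of the marginal laws of $\mathbf x$ and $Y$, and let $\Lambda_S$ be the density of model (3.2) with respect to $P_0$. It is a function of $(U_S,Y)$ with conditional mean one given $Y$. Hence the functions $\Lambda_S-1$ are orthogonal in $L^2(P_0)$.

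With $\varphi$ the standard normal density, $\int\varphi(y-s)^2/\varphi(y-s')\,dy=\exp\{(s-s')^2\}$. Jensen's inequality therefore gives $E_0\Lambda_S^2\le\exp(4)<55$. By Bessel's inequality, the mean of any one query differs from its $P_0$-mean by more than $t$ for at most $55/t^2$ sets $S$.

Fix the internal randomness of the algorithm, and answer each query with its $P_0$-mean whenever that is admissible. For all but $55N/t^2$ sets $S$, the algorithm receives the same answers and returns the same vector. This vector is within $1/(2\sqrt q)$ of $\pm\boldsymbol\beta_S$ for at most one $S$. Averaging over $S$ and the internal randomness gives $\frac12\binom pq\le55N/t^2+1$. ∎
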